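# Two-aircraft formation flight with arbitrarily small induced drag in the slender-wake model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much induced drag formation flight can remove. For a frozen wake, the Prandtl–Munk theory gives the answer: at any stagger, $N$ thin planar wings of equal span and weight retain at least $1/N$ of the drag they would have flying alone with elliptic loads. We show that this limit disappears, already for $N=2$, when the wake moves under its own induction. The setting is the inviscid slender-wake model, whose cross-flow obeys the two-dimensional Euler equations. In this model, two planar, roll-trimmed wings of given span and equal weight can have arbitrarily small total induced drag. The leader sheds a slightly unbalanced vortex pair, which turns through half a circle and rises. The follower cancels it while carrying its own weight. Within a formation length $L$, the total drag is $O(L^{-2}\log L)$. The construction needs increasingly thin vortex cores, and the leader's own drag grows like $\log L$. A converse bounds the effective span of any formation of planar wings in terms of the drag integrated along the formation. It recovers the classical limit for short formations of thin wings, and the construction attains it up to a power of a logarithm. Three-dimensional wake instabilities are outside the model.

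## Nomenclature

| Symbol | Meaning |
|---|---|
| $a_j,\ c_j$ | Circulation and centroid of vortex $j$ |
| $b,\ h,\ b_e$ | Wing span, load thickness, effective span |
| $D_k,\ D$ | Induced drag of aircraft $k$, total induced drag |
| $D_0$ | Solo induced drag with an elliptic load |
| $F_k$ | Load distribution of aircraft $k$ |
| $\ell$ | Drag length, defined in (7) |
| $u,\ \omega$ | Cross-flow velocity and vorticity |
| $V,\ \rho,\ q$ | Airspeed, density, dynamic pressure $\rho V^2/2$ |
| $W_k,\ W$ | Weight of aircraft $k$, total weight |
| $X_k,\ X$ | Streamwise station of aircraft $k$, formation length |
| $x=(y,z)=y+iz$ | Point of the cross-flow plane, with $z$ upward |
| $\gamma,\ \varepsilon$ | Circulation imbalance, core radius |

## 1. Introduction

An aircraft in the upwash of another needs less thrust, and the same effect has long been used to explain the formations of birds [1]. Close formation control aims to collect this saving. Zhang and Liu [2] hold a follower at a fixed point of the leader's wind frame, two to ten spans behind it and about one span to the side. Their simulations show a throttle reduction of about 14%. Later work treats long chains of aircraft [3] and the online search for the best position [4]. Behind these designs lies the question of how large the saving could be, if the loads and positions were chosen as well as possible.

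The accepted answer goes back to Munk [5] and Prandtl [6]. By Munk's stagger theorem, the total induced drag does not depend on the streamwise spacing. The best that $N$ thin planar wings of span $b$ can do is then to imitate one elliptic wing of span $Nb$. In particular, two equal aircraft can at most halve their induced drag. This theory underlies formation design [7] and induced-drag reduction in general [8].

The theory assumes that each trailing vortex stays where it was shed. Studies of extended formations do include roll-up, descent and decay of the wake [9], and use them to estimate how much of the classical benefit remains. To our knowledge, it has not been determined whether wake motion can remove the classical limit, or what limit takes its place.

This paper settles both questions, the second up to logarithms, in the slender-wake model. The wake, which is a disturbance in [2], is treated here as a nonlinear system that the leader steers through its spanload.

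- **No positive lower limit remains (Theorem 1).** Two planar wings of fixed span and equal weight, with nonnegative loads and zero rolling moments, can have a total induced drag as small as desired. The formation must be long, the cores thin, and the leader's own drag logarithmically large. The follower recovers almost all of that drag as thrust.
- **Length takes the place of span (Theorem 2).** For fixed $N$, the effective span is at most a constant times $b+\ell$. Here $\ell$ is the integral, along the formation, of accumulated induced drag divided by total weight. The formations of Theorem 1 reach an effective span of order at least $\ell/\log^{3/2}(\ell/b)$.

Several ingredients are known. An unequal vortex pair moves on a circle, and three point vortices with zero total circulation were analyzed by Rott and Aref [10]. General concentrated Euler vortices follow the point-vortex equations for times logarithmic in the core size [11]. Meyer [12] reached algebraic times for nearly circular cores, by combining an energy-deficit estimate with a co-moving stream function. We follow his method, using the rearrangement argument of Yan and Yao [13]. The estimates are proved in full, because we need them to be uniform as one circulation tends to zero, and because the separation of the vortices must be established along with them.

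Section 2 collects preliminaries, and Section 3 formulates the model. Section 4 contains the design and the converse. Section 5 gives numerical examples, and Section 6 concludes.

## 2. Preliminaries

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute. Write $B(p,r)$ for a closed disc, $x^\perp=ix$, and

$$K(x)=\frac{x^\perp}{2\pi|x|^2}=\frac{i}{2\pi\bar x},\qquad S(f,g)=-\frac1{4\pi}\iint\log|x-x'|\,f(x)g(x')\,dx\,dx' .$$

Let $\mathcal P$ be the orthogonal projection of $L^2(\mathbb R^2;\mathbb R^2)$ onto divergence-free fields. The Euler equations are

$$\partial_tu=-\mathcal P\operatorname{div}(u\otimes u),\qquad u=K*\omega. \tag{1}$$

We use the following standard facts [14]. If the initial vorticity is bounded, compactly supported and of zero mean, then (1) has a unique global solution with bounded vorticity. The velocity is bounded and continuous, and $\omega$ is transported by its area-preserving flow. The impulse $\int x\,\omega$ and the energy $\frac12\|u\|_2^2=S(\omega,\omega)$ are conserved. In addition,

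$$\|K*f\|_\infty\le C\big(\|f\|_1\|f\|_\infty\big)^{1/2}. \tag{2}$$

The Rankine core at $p$ is $\eta_p=\mathbf 1_{B(p,\varepsilon)}/(\pi\varepsilon^2)$. Outside the core, $K*\eta_p=K(\cdot-p)$. For disjoint cores, the vorticity $\omega=\sum a_j\eta_{c_j}$ satisfies

$$4\pi S(\omega,\omega)=\Big(\log\frac1\varepsilon+\frac14\Big)\sum_ja_j^2-2\sum_{j<k}a_ja_k\log|c_j-c_k|. \tag{3}$$

The first lemma is the special case of the estimates in [12, 13] that we need.

**Lemma 1.** *Let $\sigma=\mathbf 1_A/(\pi\varepsilon^2)$, where $A$ is bounded and has area $\pi\varepsilon^2$. Then $\delta=S(\eta_0,\eta_0)-S(\sigma,\sigma)\ge0$. If $\delta\le 1/(2048\pi)$, there is a point $p$ such that*

$$\|\sigma-\eta_p\|_1\le C\sqrt\delta,\qquad \int_{|x-p|>2\varepsilon}\sigma\le C\delta .$$

The second is the Prandtl–Munk bound, extended to loads of positive thickness at arbitrary positions.

**Lemma 2.** *Let $F\in L^2(\mathbb R^2)$ be supported in the union of $N$ axis-parallel rectangles of width $\beta$ and height $\theta\le\beta$. Then*

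$$\|\mathcal P(Fe_z)\|_2\ge\frac{2\,|\int F|}{\sqrt\pi\,N\,(\beta+6\sqrt{\beta\theta})}.$$

The lemmas are proved in the appendices.

## 3. Formulation of formation flight with a moving wake

Consider $N$ aircraft in steady level flight at speed $V$, at stations $0=X_1\le\dots\le X_N=X$. In the slender-wake model, distance behind the leader divided by $V$ serves as the time $t$ of a two-dimensional flow. This is the usual description of wake roll-up and descent for lightly loaded wings [15], and we take it as the model.

**Definition 1.** A *planar wing* of span $b$ and thickness $h\le b$, centered at $(y_k,z_k)$, is a bounded load $F_k$ with bounded derivative $\partial_yF_k$, such that

$$\operatorname{supp}F_k\subset\{|y-y_k|\le b/2,\ |z-z_k|\le h/2\},\qquad \rho V\!\int F_k=W_k>0 .$$

It is *trimmed* if $F_k\ge0$ and the rolling moment $\int(y-y_k)F_k$ vanishes.

The air is at rest ahead of the leader. At $t_k=X_k/V$, aircraft $k$ pushes it downward:

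$$u^+=u^-+v_k,\qquad v_k=-\mathcal P(F_ke_z),\qquad \omega^+=\omega^--\partial_yF_k. \tag{4}$$

Between stations, $u$ solves (1). The induced drag of aircraft $k$ is

$$D_k=\frac\rho2\|v_k\|_2^2-\rho\int F_k\,u_z^-=\frac\rho2\big(\|u^+\|_2^2-\|u^-\|_2^2\big). \tag{5}$$

This is its solo drag minus the usual gain, lift times upwash angle. The total $D=\sum D_k$ equals the kinetic energy per unit length left behind the last aircraft. Replacing (1) by $\partial_tu=0$ gives the classical frozen-wake theory.

The basic example is the *horseshoe wing* with Rankine cores. For a left tip $p$, a width $s$ and a circulation $\Gamma$, its load and shed vorticity are

$$F[\Gamma,p,s]=\Gamma\int_0^s\eta_{p+\tau}\,d\tau,\qquad -\partial_yF[\Gamma,p,s]=\Gamma(\eta_{p+s}-\eta_p). \tag{6}$$

Let $D(X')$ be the total drag of the aircraft ahead of station $X'$. Define the *effective span* $b_e$ and the *drag length* $\ell$ by

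$$D=\frac{W^2}{\pi q\,b_e^2},\qquad \ell=\frac1W\int_0^XD(X')\,dX' . \tag{7}$$

The classical limit for thin wings is $b_e\le Nb$.

For aircraft of equal weight $W_0$, put

$$D_0=\frac{W_0^2}{\pi qb^2},\qquad X_0=\frac{\rho V^2b^3}{W_0}.$$

Two such aircraft flying separately with elliptic loads have $D=2D_0$. The classical limit for the pair is $D\ge D_0$.

## 4. Formation design and drag limits

### 4.1 Drag recovery by wake reversal

Let $\gamma>0$ be small. Take $b/4$ as the unit of length, and choose the unit of circulation $\Gamma_0$ so that $W_0/(\rho V)=1+\gamma$. In these units,

$$\frac{X}{X_0}=\frac{(1+\gamma)T}{64},\qquad \frac D{D_0}=\frac{8\pi}{(1+\gamma)^2}\,S(\omega,\omega), \tag{8}$$

where $T$ is the time of the follower and $\omega$ is the final vorticity.

The leader carries the stepped load

$$F_1=F[1,0,1]+F[\gamma,1,1]. \tag{9}$$

Its center of lift lies in $[\frac12,1]$. Placing the aircraft centerline there makes it a trimmed wing of span $4$. It sheds three cores with

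$$(a_1,a_2,a_3)=(-1,\ 1-\gamma,\ \gamma),\qquad (c_1,c_2,c_3)=(0,1,2).$$

The strong vortices 1 and 2 descend and leave the weak vortex behind. Their net circulation $-\gamma$ bends their path into a circle of radius about $1/\gamma$. After half a turn they are rising, with their sides exchanged, so a wing with *positive* lift can cancel them. What remains is essentially a weak pair $\pm\gamma$ of separation about $2/\gamma$, which is the wake of a very long wing.

To make this precise, set

$$Z=c_2-c_1,\qquad w=\frac{c_3-c_2}{Z},\qquad U_j=\sum_{k\ne j}a_kK(c_j-c_k).$$

The impulse is $\sum a_jc_j=Z(1+\gamma w)$. The point-vortex Hamiltonian is

$$H=-\sum_{j<k}a_ja_k\log|c_j-c_k|=(1-\gamma+\gamma^2)\log|Z|+\gamma\log\Big|\frac{1+w}{w}\Big|+\gamma^2\log|w|. \tag{10}$$

Initially $Z=w=1$ and $H=\gamma\log2$. Direct calculation gives $U_j\cdot\nabla_{c_j}H=0$ and

$$\operatorname{Im}\frac{U_2-U_1}{Z}=-\frac{\gamma}{2\pi|Z|^2}\operatorname{Re}\Big(1+\frac1{w(1+w)}\Big). \tag{11}$$

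Let $\mathcal R$ be the set of configurations with

$$Z(1+\gamma w)=1+\gamma,\qquad \tfrac12\le|Z|\le2,\qquad |w(1+w)|\ge\tfrac32 .$$

**Lemma 3.** *Let $\gamma$ be sufficiently small. In $\mathcal R$, all distances $|c_j-c_k|$ with $j\ne k$ lie in $[2/5,\,10/\gamma]$. If in addition $|H-\gamma\log2|\le\gamma^2$, then $\big|\log|Z|\big|\le2\gamma$ and $|w(1+w)|>3/2$.*

**Theorem 1.** *There is an absolute constant $\gamma_0>0$ with the following property. Let $0<\gamma\le\gamma_0$ and $0<\varepsilon\le\gamma^7$. In the model (1), (4), there is a formation of two trimmed planar wings, each of weight $W_0$, span $b$ and thickness $\varepsilon b/2$, such that*

$$D\le C\gamma^2\log\frac1\varepsilon\;D_0,\qquad \frac{X_0}{7\gamma}\le X\le\frac{X_0}\gamma,\qquad 3\log\frac1\varepsilon\le\frac{D_1}{D_0}\le5\log\frac1\varepsilon . \tag{12}$$

*In particular, for every $L\ge X_0/\gamma_0$, some such formation of length at most $L$ has*

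$$D\le C\,D_0\Big(\frac{X_0}{L}\Big)^2\log\frac L{X_0}. \tag{13}$$

*Proof.* Behind the leader (9), the vorticity is $\omega=\sum a_j\sigma_j$. Each $\sigma_j$ is the normalized indicator of a transported patch of area $\pi\varepsilon^2$. Let $c_j(t)$ be its centroid, and put

$$f_j=\sigma_j-\eta_{c_j},\qquad \delta_j=S(\eta_0,\eta_0)-S(\sigma_j,\sigma_j)\ge0,\qquad r=\gamma^2 .$$

Conservation of impulse gives $Z(1+\gamma w)=1+\gamma$ exactly. Let $t_*\le62/\gamma$ be the largest time up to which the centroids stay in $\mathcal R$ and each patch stays in $B(c_j,r)$. Define

$$M=\max_j\sup_{t\le t_*}\int|x-c_j|^2|f_j|\le2r^2,\qquad \delta=\max_j\sup_{t\le t_*}\delta_j .$$

The first three steps work on $[0,t_*]$ and show that $t_*=62/\gamma$. The fourth places the follower. We reduce $\gamma_0$ whenever needed.

*Step 1: motion of the centroids.* Each $f_j$ has zero mass and zero first moment. If $\phi$ is harmonic near $B(c_j,r)$, the mean value property and Taylor's theorem therefore give

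$$\Big|\int\phi\,\sigma_j-\phi(c_j)\Big|\le \tfrac12M\sup_{B(c_j,r)}|\nabla^2\phi| .$$

The discs $B(c_j,r)$ are at least $1/3$ apart by Lemma 3. Hence, for $j\ne k$ and $x\in B(c_j,r)$,

$$K*\sigma_k(x)=K(x-c_k)+O(M),\qquad S(\sigma_j,\sigma_k)=-\frac{\log|c_j-c_k|}{4\pi}+O(M). \tag{14}$$

In $\dot c_j=\int u\,\sigma_j$, the self-induced term vanishes because $K$ is odd. Thus

$$\dot c_j=U_j+O(M). \tag{15}$$

The gradient of $H$ is bounded in $\mathcal R$, and $U_j\cdot\nabla_{c_j}H=0$. So $\dot H=O(M)$ and

$$|H-\gamma\log2|\le CM/\gamma\le C\gamma^3\le\gamma^2 . \tag{16}$$

By Lemma 3, $\big|\log|Z|\big|\le2\gamma$, and the inequalities defining $\mathcal R$ are strict.

*Step 2: the cores remain nearly circular.* By (14), the conserved energy is

$$S(\omega,\omega)=\sum_ja_j^2\big(S(\eta_0,\eta_0)-\delta_j\big)+\frac H{2\pi}+O(M).$$

Initially every $\delta_j$ is zero. Since $|a_j|\ge\gamma$, (16) gives

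$$\delta\le C\gamma^{-3}M\le C\gamma . \tag{17}$$

Lemma 1 therefore supplies points $p_j(t)$. Patch $j$ meets $B(p_j,2\varepsilon)$ and has diameter at most $2r$, so it lies in $B(p_j,4r)$. Splitting the integrals at distance $2\varepsilon$ from $p_j$ yields

$$d_j:=|c_j-p_j|\le C(\varepsilon\sqrt\delta+r\delta),\qquad \int|x-p_j|^2|\sigma_j-\eta_{p_j}|\le C(\varepsilon^2\sqrt\delta+r^2\delta).$$

Also $\|\eta_{p_j}-\eta_{c_j}\|_1\le2\min(1,d_j/\varepsilon)$, which implies

$$\int|x-c_j|^2|\eta_{p_j}-\eta_{c_j}|\le4\varepsilon d_j+4d_j^2 .$$

Together these bounds give $M\le C(\varepsilon^2\sqrt\delta+r^2\delta)$. Insert this in (17). The term $C\gamma^{-3}r^2\delta=C\gamma\delta$ can be absorbed, leaving $\sqrt\delta\le C\gamma^{-3}\varepsilon^2$. Consequently $d_j\le C\gamma^{-3}\varepsilon^3\le\varepsilon$, and

$$M\le C\gamma^{-3}\varepsilon^4,\qquad \|f_j\|_1\le C\gamma^{-3}\varepsilon^2,\qquad \int_{|x-c_j|>3\varepsilon}|f_j|\le C\gamma^{-6}\varepsilon^4 . \tag{18}$$

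*Step 3: no filament escapes.* Follow a particle $x(t)$ of patch $j$, and let $\xi=x-c_j$. Suppose that $r/4\le|\xi|\le r$.

By (18), the part of $f_j$ inside $B(c_j,3\varepsilon)$ induces at $x$ a velocity of at most $C\|f_j\|_1/r\le C\gamma^{-5}\varepsilon^2$. By (2) and (18), the rest induces at most $C\gamma^{-3}\varepsilon$. Combining this with (14) and (15),

$$2\pi\dot\xi=\nabla_\xi^\perp\Psi+O(\gamma^{-3}\varepsilon),\qquad \Psi=a_j\log|\xi|+R(\xi,t).$$

Here, with $c_{jk}=c_j-c_k$,

$$R=\sum_{k\ne j}a_k\operatorname{Re}\Big[\log\Big(1+\frac\xi{c_{jk}}\Big)-\frac\xi{c_{jk}}\Big].$$

Since $|c_{jk}|\ge2/5$ and $|\dot c_{jk}|\le C$, we have $|R|+|\partial_tR|\le Cr^2$ and $|\nabla\Psi|\le C|a_j|/r$. Because $\nabla\Psi\cdot\nabla^\perp\Psi=0$,

$$\Big|\frac d{dt}\Psi(\xi(t),t)\Big|\le Cr^2+C|a_j|\,r^{-1}\gamma^{-3}\varepsilon .$$

Divide by $|a_j|\ge\gamma$ and integrate over a time of at most $62/\gamma$. During any stay in the annulus, $\log|\xi|$ changes by at most

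$$C(\gamma^2+\gamma^{-6}\varepsilon)\le C\gamma<\log2 .$$

The particle starts with $|\xi|\le\varepsilon<r/4$, so it never reaches $|\xi|=r/2$. Together with Step 1 and continuity, this proves $t_*=62/\gamma$.

*Step 4: the follower.* In $\mathcal R$, the real part in (11) lies in $[\frac13,\frac53]$. By (15), (18) and $\big|\log|Z|\big|\le2\gamma$,

$$\frac{\gamma}{6\pi}(1-C\gamma)\le-\frac d{dt}\arg Z\le\frac{5\gamma}{6\pi}(1+C\gamma).$$

Hence $\arg Z=-\pi$ at some time $T\in[10/\gamma,\,62/\gamma]$. At that time $c_1=c_2+s$, where $s=|Z|=1+O(\gamma)$. Place the follower at this station, with the load

$$F_2=F[\Gamma,c_2,s],\qquad \Gamma=\frac{1+\gamma}s=1+O(\gamma). \tag{19}$$

This load is nonnegative and symmetric, fits within the span, and carries exactly the weight $W_0$. By (6), the final vorticity is

$$\omega^+=\sum_ja_j'\eta_{c_j}+\sum_ja_jf_j,\qquad a'=(\Gamma-1,\ 1-\gamma-\Gamma,\ \gamma). \tag{20}$$

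The $a_j'$ are $O(\gamma)$ and sum to zero. By (3) and Lemma 3, the first sum has energy at most $C\gamma^2\log(1/\varepsilon)$.

Each $f_j$ has zero mean, satisfies $|f_j|\le1/(\pi\varepsilon^2)$, and has support of diameter less than $1$. Splitting the inner integral in $S(f_j,f_j)$ at $|x-x'|=\varepsilon$ gives

$$S(f_j,f_j)\le C\|f_j\|_1\log\frac1\varepsilon\le C\gamma^{11}\log\frac1\varepsilon .$$

The triangle inequality for the velocities in $L^2$ now yields $S(\omega^+,\omega^+)\le C\gamma^2\log(1/\varepsilon)$. By (8), the bounds on $D$ and $X$ follow.

For the leader, (3) gives

$$\frac{D_1}{D_0}=\frac{4(1-\gamma+\gamma^2)\big(\log\frac1\varepsilon+\frac14\big)+4\gamma\log2}{(1+\gamma)^2},$$

which completes (12). Taking $\gamma=X_0/L$ and $\varepsilon=\gamma^7$ gives (13). ∎

The stepped load can also be produced by plain horseshoe wings. Loads at a common station add, so (9) describes an aircraft and a light wingman of the same span flying abreast, tip to tip. With (19) as a third aircraft, the total drag of the three is at most $C\gamma^2$ times the solo drag of the first.

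The recovery also tolerates small position errors and small viscosity.

**Proposition 1.** *Fix a formation from Theorem 1, and let $r_c=\varepsilon b/4$ be its core radius. Displace the follower by a constant vector $e$ in the cross-flow plane, keeping its load fixed. Let the wake obey the two-dimensional Navier–Stokes equations with viscosity $\nu\ge0$, and define the drags by (5). If $\nu/\Gamma_0$ is sufficiently small, depending on $\gamma$ and $\varepsilon$, then*

$$D_1+D_2\le\Big(C\gamma^2\log\frac1\varepsilon+8\pi\frac{|e|^2}{r_c^2}\Big)D_0 .$$

For this guarantee to be useful, a position controller such as that of [2] must be accurate to a fraction of the core radius.

### 4.2 A limit for all formations

A wake can spread its momentum only as fast as its own energy permits. This gives a replacement for the stagger theorem.

**Theorem 2.** *In the model (1), (4), consider any $N$ planar wings of span $b$ and thickness $h\le b$, with arbitrary weights, loads and positions. For every $\lambda>0$,*

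$$\frac1{b_e}\ge\frac1{Nb_\lambda}-\frac{3\ell}{\lambda^2},\qquad b_\lambda=b+2\lambda+6\sqrt{(b+2\lambda)(h+2\lambda)} . \tag{21}$$

*Moreover:*

1. *For fixed $N$, $\limsup b_e/(Nb)\le1$ as $h/b\to0$ and $\ell/b\to0$.*
2. *Every formation satisfies $b_e\le42N(b+126N\ell)$.*
3. *The formations of Theorem 1 with $\varepsilon=\gamma^7$ have $\ell/b\to\infty$ as $\gamma\to0$, and satisfy $b_e\ge c\,\ell/\log^{3/2}(\ell/b)$.*

*Proof.* Let $I=W/(\rho V)=\sum\int F_k$, and let $u_{\rm f}$ be the velocity behind the last aircraft. By (5) and (7),

$$\|u_{\rm f}\|_2=\frac{2I}{\sqrt\pi\,b_e},\qquad \int_0^{X/V}\|u\|_2^2\,dt=2I\ell .$$

Take the kernel $m(x)=3(1-|x|/\lambda)_+/(\pi\lambda^2)$. It has unit mass, and $\|\nabla m\|_2=3/(\sqrt\pi\lambda^2)$. Between stations, (1) and Minkowski's inequality give

$$\|\partial_t(m*u)\|_2\le\Big\|\int\big(u(x')\cdot\nabla m(\cdot-x')\big)\,u(x')\,dx'\Big\|_2\le\|\nabla m\|_2\|u\|_2^2 .$$

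Integrating in time and adding the jumps (4),

$$\|u_{\rm f}\|_2\ge\|m*u_{\rm f}\|_2\ge\Big\|\mathcal P\Big(\sum_k(m*F_k)e_z\Big)\Big\|_2-\frac{6I\ell}{\sqrt\pi\lambda^2}.$$

Each $m*F_k$ is supported in a rectangle of width $b+2\lambda$ and height $h+2\lambda$. By Lemma 2, the first term on the right is at least $2I/(\sqrt\pi Nb_\lambda)$. This proves (21).

For statement 1, pass to the limit with $\lambda/b$ fixed, and then let $\lambda/b\to0$.

For statement 2, take $\lambda=b+126N\ell$. Then $b_\lambda\le21\lambda$ and $3\ell/\lambda^2\le1/(42N\lambda)$.

For statement 3, note that

$$\ell=\frac{XD_1}{2W_0}=\frac b\pi\,\frac X{X_0}\,\frac{D_1}{D_0}.$$

By (12), $\ell/b$ is comparable to $\gamma^{-1}\log(1/\gamma)$. Also by (12), $b_e=2b\sqrt{D_0/D}\ge c\,b\,\gamma^{-1}\log^{-1/2}(1/\gamma)$. The claim follows. ∎

## 5. Numerical illustration

Theorem 1 is asymptotic. To indicate the size of the effect at moderate parameters, we use the common reduced model in which circular cores move as point vortices. The numbers below belong to that model and are not claimed for the Euler equations.

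At fixed impulse, $H$ is a function of $Z$ alone. Its only critical points are the equilateral configurations, at the level

$$(1-\gamma+\gamma^2)\log\frac{1+\gamma}{\sqrt{1-\gamma+\gamma^2}} .$$

For the values of $\gamma$ below, this level exceeds $\gamma\log2$. The orbit through $Z=1$ is therefore a closed curve around $Z=0$. It crosses the negative axis at $Z=-s$, where

$$(1-\gamma)\log s+\gamma\log\frac{1+\gamma+(1-\gamma)s}{\gamma}-\gamma(1-\gamma)\log\frac{1+\gamma+s}{\gamma}=\gamma\log2 .$$

The drags then follow from (3) and (20), with $f_j=0$.

Take $\varepsilon=0.1$, and let $b$ be the smallest span that contains the load (9) and is centered at its center of lift. The core radius is then about 3.5% of the span.

**Table 1. Drag of two equal aircraft in the reduced model**

| Case | $s$ | $b$ | $D_1/D_0$ | $D/D_0$ | $b_e/b$ |
|---|---|---|---|---|---|
| Separate flight | – | – | 1 | 2 | 1.41 |
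| Classical thin-wing limit | – | – | – | 1 | 2 |
| $\gamma=1/4$ | 1.090 | 2.80 | 2.82 | 0.57 | 2.6 |
| $\gamma=1/5$ | 1.079 | 2.87 | 3.26 | 0.42 | 3.1 |
| $\gamma=1/10$ | 1.050 | 3.02 | 4.50 | 0.14 | 5.3 |

Neglecting the weak vortex in (11) gives the rough estimate $T\approx2\pi^2s^2/\gamma$, or lengths of about $5X_0$ to $9X_0$. For the F-16 flight condition of [2], $X_0\approx250$ m.

During the turn, the strong pair travels about $\pi/\gamma$ times its own spacing. Real vortex pairs are subject to the Crow instability [16] over such distances, so the table is not a prediction for flight.

## 6. Conclusions

The Prandtl–Munk limit on formation flight depends on the wake being frozen. In the inviscid slender-wake model, two trimmed planar wings of equal weight and fixed span can share an arbitrarily small induced drag. The effective span is instead limited by the span plus the drag length, up to a factor depending on $N$. For two aircraft and long formations, this limit is attained up to a power of a logarithm.

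Three questions remain open. The first is whether the drag can tend to zero under the Euler equations with a fixed core radius and bounded leader drag. The second is whether two aircraft of unequal weight can do the same. The third is how much of the gain survives three-dimensional instability and atmospheric turbulence.

## Appendix A: Proof of Lemma 1

The quantity $\delta$ is scale invariant, so let $\varepsilon=1$. Riesz's inequality [17, Theorem 3.7] states that, among sets of given area, a disc maximizes the self-interaction for any radially nonincreasing kernel. In particular, $\delta\ge0$.

Following [13], put $\kappa(\tau)=\min(\tau^2,256)$. The kernel $-\log\tau+\kappa(\tau)/512$ is also nonincreasing, and $\iint|x-x'|^2\eta_0\eta_0=1$. Hence

$$\iint\kappa(|x-x'|)\,\sigma(x)\sigma(x')\le1+\delta',\qquad \delta'=2048\pi\delta\le1 .$$

Choose $x_0$ with $\int\kappa(|x-x_0|)\sigma\le2$. By Chebyshev's inequality, $B(x_0,4)$ carries at least half of the mass.

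Let $G=B(x_0,8)$, and let $\mu$ be the mass outside $G$. Let $p$ be the centroid of $\sigma$ restricted to $G$, and put $J=\int_G|x-p|^2\sigma\le2$. Count the pairs in $G\times G$, and the pairs with one point in $B(x_0,4)$ and the other outside $G$. This gives

$$1+\delta'\ge2(1-\mu)J+16\mu\ge2(J+4\mu).$$

Set $\phi=\min(|x-p|^2,4)$. Then $\int\phi\,\sigma\le J+4\mu$ and $\int\phi\,\eta_p=\frac12$. The product $(\phi-1)(\sigma-\eta_p)$ is nonnegative, so

$$\int|\phi-1|\,|\sigma-\eta_p|\le\delta'/2 .$$

Outside $B(p,2)$ we have $\phi-1=3$, so the mass there is at most $\delta'/6$.

For $0<\tau<1$, the set $\{|\phi-1|\le\tau\}$ has area $2\pi\tau$, and $|\sigma-\eta_p|\le1/\pi$. Thus $\|\sigma-\eta_p\|_1\le2\tau+\delta'/(2\tau)$. Optimizing over $\tau$ gives $2\sqrt{\delta'}$. ∎

## Appendix B: Proof of Lemma 2

Mollification does not increase $\|\mathcal P(Fe_z)\|_2$, and it enlarges the rectangles as little as we wish. We may therefore assume that $F$ is smooth, and also that $\int F\neq0$.

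For a function $g$ on $\mathbb R$, put $Q(g)=\frac1{4\pi}\int|\alpha||\hat g(\alpha)|^2d\alpha$, where $\hat g(\alpha)=\int g\,e^{-i\alpha y}dy$. For smooth, compactly supported $g\neq0$,

$$Q(g)\ge\frac{4(\int g)^2}{\pi\,|\{g\ne0\}|^2}. \tag{22}$$

Indeed, replacing $g$ by the symmetric decreasing rearrangement of $|g|$ does not increase $Q$ [17, Lemma 7.17]. After scaling, the support is $[-1,1]$. The multiplier $|\alpha|$ maps $\sqrt{(1-y^2)_+}$ to a function equal to $1$ on that interval. The Cauchy–Schwarz inequality then gives $(\int g)^2\le\pi Q(g)$, which is the optimality of the elliptic load.

Let $\tilde F(\alpha,z)$ be the Fourier transform of $F$ in $y$. Plancherel's theorem, followed by integration over the vertical frequency, gives

$$\|\mathcal P(Fe_z)\|_2^2=\frac1{4\pi}\iiint|\alpha|\,e^{-|\alpha||z-z'|}\,\tilde F(\alpha,z)\overline{\tilde F(\alpha,z')}\,dz\,dz'\,d\alpha .$$

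Let $Y_z$ be a symmetric Cauchy process started below the support of $F$. It satisfies $\mathbb E\,e^{i\alpha(Y_z-Y_{z'})}=e^{-|\alpha||z-z'|}$ and has Lévy measure $d\tau/(\pi\tau^2)$. Define

$$g(y)=\int F(y-Y_z,z)\,dz .$$

Almost surely, $g$ is smooth and compactly supported, with $\int g=\int F$. The identity above says that $\|\mathcal P(Fe_z)\|_2^2=\mathbb E\,Q(g)$. By (22) and Jensen's inequality, it suffices to prove

$$\mathbb E\,|\{g\ne0\}|\le N(\beta+6\sqrt{\beta\theta}).$$

Consider one rectangle. Over its height, split the increments of $Y$ into the jumps larger than $\beta$ and an independent martingale $A$. The number $n$ of large jumps has mean $2\theta/(\pi\beta)$. The martingale has final variance $2\beta\theta/\pi$, so Doob's inequality gives $\mathbb E\sup|A|\le2\sqrt{2\beta\theta/\pi}$.

The rectangle's contribution to $\{g\ne0\}$ is covered by $n+1$ intervals of length $\beta+2\sup|A|$. Its expected measure is therefore at most

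$$\Big(1+\frac{2\theta}{\pi\beta}\Big)\Big(\beta+4\sqrt{\frac{2\beta\theta}\pi}\Big)\le\beta+6\sqrt{\beta\theta},$$

where the last inequality uses $\theta\le\beta$. Summing over the rectangles completes the proof. ∎

## Appendix C: Proof of Lemma 3

In $\mathcal R$, the numbers $|w|$ and $|1+w|$ differ by at most $1$ and have product at least $3/2$. Both therefore exceed $4/5$. The impulse relation gives $|w|\le4/\gamma$. The three distances are $|Z|$, $|Zw|$ and $|Z(1+w)|$, so the first claim follows.

Put $\mu=\log(|1+w|/|w|)$. Then $|\mu|\le\log(9/4)$. By (10) and the hypothesis on $H$,

$$(1-\gamma)\big|\log|Z|\big|\le\gamma\log\tfrac92+\gamma^2+\gamma^2\log\tfrac4\gamma .$$

Since $\log\frac92<2$, this gives $\big|\log|Z|\big|\le2\gamma$ for small $\gamma$.

Suppose that $|w(1+w)|=3/2$. Then $|w|\le2$, and the impulse relation gives $\log|Z|=\gamma(1-\operatorname{Re}w)+O(\gamma^2)$. Thus

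$$H/\gamma=1-(\operatorname{Re}w-\mu)+O(\gamma).$$

On this curve $\operatorname{Re}w\le5/6$, because $\frac56\cdot\frac{11}6>\frac32$. Also,

$$\sinh\mu=\frac{|1+w|^2-|w|^2}{2|w||1+w|}=\frac{1+2\operatorname{Re}w}3 .$$

The function $\tau\mapsto\tau-\operatorname{arsinh}\frac{1+2\tau}3$ is increasing, and $\sinh(\log2)=\frac34<\frac89$. Hence

$$\operatorname{Re}w-\mu\le\tfrac56-\operatorname{arsinh}\tfrac89<\tfrac56-\log2 .$$

It follows that $H/\gamma\ge\log2+\frac16-C\gamma$. For small $\gamma$, this contradicts the hypothesis on $H$. ∎

## Appendix D: Proof of Proposition 1

Use the units of Section 4.1, and first let $\nu=0$. Since $v_2$ is divergence free,

$$\|\nabla v_2\|_2=\|\operatorname{curl}v_2\|_2=\frac{\Gamma}{\varepsilon}\sqrt{\frac2\pi}\le\frac1\varepsilon .$$

Displacing the follower therefore changes the final velocity by at most $|e|/\varepsilon$ in $L^2$. The final energy is at most twice its nominal value plus $|e|^2/\varepsilon^2$. The claim follows from (8) and (12).

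Now let $\nu>0$. For an initial velocity in $L^2$ with vorticity in $L^2\cap L^\infty$, the Navier–Stokes solution $u^\nu$ converges to the Euler solution in $L^2$ as $\nu\to0$, uniformly on bounded time intervals [18]. Viscosity does not change $D_1$. By (5), it changes $D_2$ by at most $\rho\|v_2\|_2\|u^\nu(T^-)-u(T^-)\|_2$. This tends to zero uniformly in $e$, so for small $\nu$ it is less than $\gamma^2\log(1/\varepsilon)D_0$. ∎
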